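# The price of Gaussianity in structured nonlinear embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal P$-model of Choromanski and Fagan recycles $t$ Gaussian variables into an $m\times n$ matrix, which is applied to randomly rotated data. We determine how large $t$ must be for this mechanism to reproduce every bounded function of the Gaussian projections of $k\ge2$ vectors. If the rotation uses $b\ge C\log n$ random bits, the optimal budget is
$$t=\Theta\Big(\min\Big\{mn,\ n+mk+\frac{m^2k^2}{b}\Big\}\Big).$$
In particular, with the original Hadamard preprocessing, no $\mathcal P$-model saves more than a constant factor once $mk^2\ge n^2$. We also find the limit of the standard examples. For fixed $k$, circulant, Toeplitz and Hankel matrices imitate a Gaussian matrix when $m\ll n^{2/3}$ and fail when $m\gg n^{2/3}$. A suitable model with only $n$ Gaussians succeeds for all $m\ll n$.

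## 1 Introduction

Many randomized computations multiply a few vectors by a Gaussian matrix and pass the result through a nonlinear map. Choromanski and Fagan [4], and Choromanski and Sindhwani [5], proposed a general way of replacing that matrix by a structured one. Its entries are linear forms in $t$ independent Gaussians, and $t$ is called the *budget of randomness*.

The framework of [4] allows any number $k$ of input vectors and any rule $\Psi$ for aggregating the $m$ rows. Its guarantees depend on the sensitivity of the function and require $n$ to be large in terms of $m$ and $k$. We ask for which $m,k,n,t$ the mechanism can be correct for *all* bounded functions in the framework. This is equivalent to asking when its output is close to Gaussian in total variation.

Most related work treats averages over rows. Upper bounds are known for binary embeddings [9, 17] and Fourier features [13], and Freksen and Larsen [10] proved a lower bound for Toeplitz Johnson–Lindenstrauss maps. These results do not control the joint law of the output. Bojarski et al. [1] compare joint laws on unions of a few convex sets, for sufficiently large $n$.

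The closest work is that of Kapralov, Potluru and Woodruff [11]. They obtain a total variation guarantee for one construction, a Gaussian matrix composed with CountSketch, using $\tilde O(m^{3/2}k^2)$ Gaussians. That construction lacks the orthogonality condition imposed in [4] and here. We use their observation that a mixture of Gaussians can be nearly standard even when its components are not. Related estimates are known for products of Gaussian matrices [12] and for conditionally Gaussian vectors of fixed dimension [3]. We know of no earlier total variation lower bound for all $\mathcal P$-models beyond dimension counting.

Counting dimensions gives $t\ge mk$. Our main result shows that, unless $t$ is already of order $mn$, the *product* of the number of Gaussians and the number of random bits must be of order at least $(mk)^2$. A matching construction shows that there is no further obstruction. We also show that the models with small chromatic number highlighted in [4] are polynomially far from optimal for this task.

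The rest of the text has the following parts:

- Section 2 defines the mechanism and the quantity we study.
- Section 3 states the results, and Section 4 discusses their limits.
- The Appendix contains the proofs of the theorems.

## 2 Structured mechanisms and their defect

### 2.1 Problem formulation

Throughout, $1\le m,k\le n$ and $p=mk$. For linearly independent $v^1,\dots,v^k\in\mathbb R^n$, the functions considered in [4] are
$$\Lambda_f(v^1,\dots,v^k)=\mathbb E\,\Psi\Big(\big(\beta(f(y_{i,1}),\dots,f(y_{i,k}))\big)_{i\le m}\Big),\qquad y_{i,j}=\langle r^i,v^j\rangle,\tag{1}$$
where $r^1,\dots,r^m$ are independent standard Gaussian vectors.

The letters $c,C$ denote positive absolute constants. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^p$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A *frame* is a matrix with orthonormal columns.

### 2.2 Structured linear projections

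**Definition.** A *$\mathcal P$-model with budget $t$* is a sequence of frames $P_1,\dots,P_m\in\mathbb R^{t\times n}$. It defines the matrix $A$ with rows $g^TP_i$, where $g\sim\mathcal N(0,I_t)$.

The requirement $P_i^TP_i=I$ combines the normalization and orthogonality conditions of [4]. It forces $t\ge n$. The model has *zero unicoherence* if $P_i^TP_{i'}$ has zero diagonal whenever $i\ne i'$.

**1. Unstructured matrices.** Here $t=mn$ and the rows are independent.

**2. Circulant, Toeplitz and Hankel matrices.** Here $A_{ij}$ equals $g_{(j-i)\bmod n}$, $g_{j-i}$ and $g_{i+j}$, respectively. These models have $t<2n$ and zero unicoherence. Their coherence graphs have chromatic number at most $3$ [4].

**3. Haar models.** Here $P_i$ consists of the first $n$ columns of $O_i$, where $O_1,\dots,O_m$ are independent and uniform in $SO(t)$. We always measure the quality of such a model *after the $P_i$ have been fixed*, so they contribute no randomness to the output.

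### 2.3 The algorithm

A *preprocessing* is a random orthogonal matrix $U$ independent of $g$. The algorithm evaluates the expression inside the expectation in (1) at $y_{i,j}=(AUv^j)_i$. We call the result $\Lambda_f^{struct}$.

In [4], $U=D_1HD_0$, where $H$ is a normalized Hadamard matrix and $D_0,D_1$ are independent diagonal matrices of random signs. This preprocessing takes at most $4^n$ values.

**Definition.** For an $n\times k$ frame $V$, let $\delta(V)=d_{TV}(AUV,\gamma)$. The *defect* of the mechanism is $\Delta=\sup_V\delta(V)$.

## 3 Theoretical results

The defect is exactly the worst bias of the algorithm.

**Lemma 1.** *Let $V$ be an orthonormal basis of the span of $v^1,\dots,v^k$. Then $\delta(V)$ is the supremum of $|\mathbb E\Lambda_f^{struct}-\Lambda_f|$ over measurable $f,\beta,\Psi$ with $0\le\Psi\le1$.*

*Proof.* A change of basis applies the same invertible map to both arrays of projections. Their total variation distance is therefore $\delta(V)$, which bounds the bias.

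Conversely, any Borel set in $\mathbb R^p$ can be approximated under both laws by a finite union of cells of a product grid. Let $f$ return the index of a grid interval, let $\beta$ encode $k$ indices as one integer, and let $\Psi$ indicate the union. ∎

The main theorem determines the optimal budget in terms of all four parameters.

**Theorem 2.** *There is a constant $C_0$ such that the following holds for $k\ge2$ and $b\ge C_0\log n$. Among all $\mathcal P$-models and all preprocessings with at most $e^b$ values, the least budget that achieves $\Delta\le1/10$ is*
$$\Theta\Big(\min\Big\{mn,\ n+mk+\frac{m^2k^2}{b}\Big\}\Big).$$
*Moreover, every such mechanism with $t\le mn/32$ satisfies, for a uniformly random frame $V$,*
$$\mathbb E_V\,\delta(V)\ge1-C\,\frac{\sqrt{bt}}{mk}.\tag{2}$$

Thus an insufficient budget causes almost complete failure on almost all inputs. For example, take $U=D_1HD_0$ and $m=k=n^{2/3}$. The output has only $n^{4/3}$ entries, yet order $mn=n^{5/3}$ Gaussians are necessary.

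The construction in Theorem 2 chooses its own preprocessing. The next result shows that the scale $mk\asymp\sqrt{nt}$ in (2) is also attained with the original one.

**Theorem 3.** *Let $U=D_1HD_0$ and $t\ge n$.*

*(a) For every frame $V$, the Haar model satisfies $\mathbb E_{\mathcal P}\,\delta(V)\le Cmk/\sqrt{nt}$.*

*(b) There is a fixed $\mathcal P$-model with budget $t$ such that*
$$\Delta\le C\Big(\frac{mk}{\sqrt{nt}}+k\sqrt{\frac{\log t}{t}}\Big).$$

For the algorithm of [4], the optimal budget is therefore
$$\Theta\big(\min\{mn,\ n+m^2k^2/n\}\big).$$
This holds for all parameters if the model is drawn independently of the input and then fixed, since (2) also applies to such models. It holds for one model serving all inputs whenever $k^2\le n/\log n$ or $m^2\ge n\log n$.

The standard examples fall short of this optimum.

**Theorem 4.** *(a) If $U=D_1HD_0$, every $\mathcal P$-model with zero unicoherence satisfies*
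$$\Delta\le C(mk)^{3/2}/n.$$

*(b) For circulant, Toeplitz and Hankel matrices, with any preprocessing and any $k$,*
$$\Delta\ge1-C(n^2/m^3)^{1/9}.$$

Part (a) needs no bound on the chromatic number and no regularity of $f$, $\beta$ or $\Psi$. For fixed $k$, the two parts place the threshold of the standard examples at $m\asymp n^{2/3}$. This is the worst possible order among models with zero unicoherence. In contrast, Theorem 3(b) with $t=n$ gives $\Delta\to0$ whenever $m=o(n)$.

## 4 Conclusions

We have found the optimal trade-off between Gaussians and random bits for the full class of functions (1). The lower bounds concern general aggregators, and averages may need less randomness. The optimal models are dense, and we do not claim fast multiplication for them. The test behind (2) searches over all values of $U$, whereas the test in Theorem 4(b) needs only one Fourier transform.

Two questions remain open. One is whether the second term in Theorem 3(b) can be removed. The other is how the circulant threshold depends on $k$ when $k$ grows.

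## Appendix A: Proof of the lower bound in Theorem 2

For an $n\times k$ frame $X$, put
$$M=[P_1X,\dots,P_mX]\in\mathbb R^{t\times p},\qquad \Sigma=M^TM.$$
Given $X$, the output $AX$ is the vector $M^Tg\sim\mathcal N(0,\Sigma)$. We have $\operatorname{tr}\Sigma=p$ and $\|\Sigma\|\le m$. With $\psi(\lambda)=\lambda-1-\log\lambda$, it follows that
$$K:=-\log\det\Sigma=\sum_j\psi(\lambda_j(\Sigma)).$$

Our first lemma is a determinant analogue of the Welch bound [20].

**Lemma 5.** *Let $k\ge2$ and $p\le t\le mn/32$. For a uniform frame $X$, we have $K\ge p^2/(384t)$ with probability at least $1-C/(nk)-Ct/p^2$.*

*Proof.* We first record a tail bound. Let $X_*$ be a uniform $N\times s$ frame and let $0\preceq B\preceq mI$. Then $\operatorname{tr}X_*^TBX_*$ has mean $\mu=s\operatorname{tr}B/N$, and
$$\mathbb P[\operatorname{tr}X_*^TBX_*<\mu/2]\le 8m/(N\mu).\tag{3}$$
To see this, complete $X_*$ to a uniform orthonormal basis $x_1,\dots,x_N$. The variables $x_i^TBx_i$ are exchangeable with constant sum, so their covariances are nonpositive. Each has variance at most $2\|B\|_F^2/N^2\le2m\operatorname{tr}B/N^2$. Chebyshev's inequality gives (3).

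Split $X=[X_1,X_2]$ into $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$ columns. Define $M_j,\Sigma_j$ and $p_j=mk_j$ accordingly, so that $p_1\ge p/3$ and $p_2\ge p/2$. Let $\Pi$ project onto the range of $M_1$. The Schur complement formula and the inequality $\det B\le e^{\operatorname{tr}(B-I)}$ for $B\succeq0$ give
$$K\ge-\log\det\Sigma_1+\|\Pi M_2\|_F^2.\tag{4}$$
Both terms are nonnegative.

The matrix $\Omega=\sum_iP_iP_i^T$ has average eigenvalue $\tau=mn/t\ge32$. Let $Q$ be its spectral projection for $[\tau/2,\infty)$. Then $\operatorname{tr}Q\Omega\ge mn/2$. By (3) with $B=\sum_iP_i^TQP_i$, we have $\|QM_1\|_F^2\ge p_1/4$ except with probability $C/(nk)$. Fix such an $X_1$.

*Case 1: $\operatorname{tr}(\Sigma_1-I)_+>p_1/8$.* Since $\operatorname{tr}\Sigma_1=p_1$, we also have $\operatorname{tr}(I-\Sigma_1)_+>p_1/8$. On $[0,1]$ we have $\psi(\lambda)\ge(1-\lambda)^2/2$. Cauchy–Schwarz now gives
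$$-\log\det\Sigma_1\ge p_1/128\ge p^2/(384t).$$

*Case 2: $\operatorname{tr}(\Sigma_1-I)_+\le p_1/8$.* From $M_1M_1^T\preceq\Pi+(M_1M_1^T-I)_+$ we get $\operatorname{tr}Q\Pi\ge p_1/8$. Hence $B'=\sum_iP_i^T\Pi P_i$ satisfies
$$0\preceq B'\preceq mI,\qquad \operatorname{tr}B'=\operatorname{tr}\Omega\Pi\ge\tau p_1/16.$$
Its compression to $X_1^\perp$ has trace at least $\tau p_1/16-p_1\ge\tau p_1/32$.

Given $X_1$, the frame $X_2$ is uniform in $X_1^\perp$, whose dimension is at least $n/2$. So $\|\Pi M_2\|_F^2=\operatorname{tr}X_2^TB'X_2$ has mean at least $p_1p_2/(32t)\ge p^2/(192t)$. Apply (3), using $m\le n$, and then (4). ∎

**Lemma 6.** *If $b\ge4+2\log m$, there is a set $S\subset\mathbb R^p$ with $\gamma(S)\le e^{-2b}$ and $\mathcal N(0,\Sigma)(S^c)\le C\sqrt{b/K}$.*

*Proof.* If $\Sigma$ is singular, take its range. Otherwise let $L$ be the logarithm of the density of $\mathcal N(0,\Sigma)$ with respect to $\gamma$, and put $S=\{L>2b\}$. Markov's inequality gives $\gamma(S)\le e^{-2b}$.

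Set $s=1/b$. Under $\mathcal N(0,\Sigma)$,
$$\mathbb P[L\le2b]\le e^2\,\mathbb Ee^{-sL}=e^2\prod_j\big[(1+s(\lambda_j-1))\lambda_j^{-s}\big]^{-1/2}.$$
We have $(\lambda-1)\log\lambda\le(2+\log_+\lambda)\psi(\lambda)$. Indeed, for $\lambda=e^x$ this reads $e^x\ge1+x+x^2/2$ when $x\ge0$, and $(2-x)e^x\ge2+x$ when $x\le0$.

Using $\lambda^{-s}\ge1-s\log\lambda$ and $\lambda\le m$, we obtain
$$(1+s(\lambda-1))\lambda^{-s}\ge1+s\psi(\lambda)-s^2(\lambda-1)\log\lambda\ge1+s\psi(\lambda)/2.$$
The product of these factors is at least $sK/2$, which proves the claim. ∎

*Proof of the lower bound.* If $p>t$, the output lies in finitely many proper subspaces, so $\delta(V)=1$.

Suppose $p\le t\le mn/32$. For each value of $U$, apply Lemma 6 to $X=UV$, and take the union of the resulting sets. Its Gaussian measure is at most $e^{-b}$. Therefore
$$\delta(V)\ge1-e^{-b}-\mathbb E_U\min\{1,C\sqrt{b/K}\}.$$
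If $V$ is uniform, so is $UV$. By Lemma 5,
$$1-\mathbb E_V\delta(V)\le e^{-b}+C\sqrt{bt}/p+C/(nk)+Ct/p^2.$$
We may assume $\sqrt{bt}\le p$. Since $e^{-b}$ and $1/(nk)$ are at most $1/p$, this proves (2). Together with $t\ge n$ and $t\ge p$, it gives the lower bound on the budget. ∎

## Appendix B: Proofs of Theorem 3 and the upper bound in Theorem 2

We use three known estimates.

- **[8]** For $d\le t-4$, the first $d$ coordinates of a uniform point of $\sqrt t\,S^{t-1}$ are within $2(d+3)/(t-d-3)$ of standard Gaussian in total variation.
- **[7]** $d_{TV}(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma))\le\frac32\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|_F$.
- **[14, Chapter 5]** If $d\ge3$ and $F$ is $1$-Lipschitz on $SO(d)^m$ in the Euclidean metric, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{C\lambda^2/d}$. Consequently, the distance to a set of measure at least $1/2$ exceeds $s$ with probability at most $2e^{-cds^2}$.

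For a fixed model and a random frame $X$ independent of $g$, define
$$\eta(\mathcal P,X)=d_{TV}(AX,\gamma)+\mathbb P[s_{\min}(M)<1/2].$$
This quantity is convex in the law of $X$.

Suppose $s_{\min}(M_0)\ge1/2$, and put $e=\|(M-M_0)\Sigma_0^{-1/2}\|_F\le2\|M-M_0\|_F$. The Frobenius norm in the estimate of [7] is at most $2e+e^2$. Since total variation is at most $1$, any two models and any coupling of $X$ and $X_0$ satisfy
$$d_{TV}(AX,\gamma)\le\eta(\mathcal P_0,X_0)+C\,\mathbb E\|M-M_0\|_F.\tag{5}$$

Let $r$ be the length of the first two coordinates of a uniform point of $S^{t-1}$, and put $a=t/2-1$. Then $1-r^2=e^{-\xi/a}$ with $\xi$ standard exponential. In particular $r^2\le\xi/a$, so
$$\mathbb Ee^{sr^2}\le1+2s/a\quad(0\le s\le a/2),\qquad \mathbb Ee^{sr}\le2e^{s^2/(2a)}.\tag{6}$$

The next lemma is the main step. Comparing two independent copies through their overlap is a standard method for random projections; see, for example, [19].

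**Lemma 7.** *Let $p\le ct$, with $c$ sufficiently small. Let $X$ be a random frame independent of a Haar model. Put $B=X^TX'$, where $X'$ is an independent copy of $X$, and take $r$ independent of both. Then*
$$\mathbb E_{\mathcal P}\,\eta(\mathcal P,X)\le\sqrt\Phi+Cp/t,\qquad \Phi=\mathbb E\exp\big(2mr\operatorname{tr}B+4mr^2\|B\|_F^2\big)-1.$$

*Proof.* Note that $\Phi\ge0$ by Jensen's inequality, since $\mathbb E\operatorname{tr}B=\|\mathbb EX\|_F^2$. Regard $X$ as a frame in $\mathbb R^t$. Write $g=|g|u$ and $W=M^Tu$. Let $\nu$ be the law of the first $k$ coordinates of $u$. For a fixed model, let $\chi^2$ be the chi-square divergence of the law of $W$ from $\nu^{\otimes m}$.

*Step 1: expansion in spherical harmonics.* The facts about spherical harmonics used below are in [6, Chapter 1].

Let $\mathcal V_\ell$ consist of the polynomials on $\mathbb R^k$ of degree at most $\ell$ that are orthogonal in $L^2(\nu)$ to all polynomials of degree less than $\ell$. For $w$ uniform on $S^{t-1}$, conditioning a polynomial in $w$ on $X^Tw$ gives a polynomial of no larger degree. Hence the formula
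$$(S_{X,\ell}\,\varphi)(w)=\varphi(X^Tw)$$
defines an isometry from $\mathcal V_\ell$ into the spherical harmonics of degree $\ell$.

Choose orthonormal bases of the spaces $\mathcal V_\ell$, and let $\varphi_\alpha$ range over their $m$-fold tensor products. All measures involved have compact support, so Parseval's identity gives
$$1+\chi^2=\sum_\alpha(\mathbb E\varphi_\alpha(W))^2$$
whenever the sum is finite.

Write each square using independent copies $(u,X)$ and $(u',X')$, and average over the model. Given $u,u'$, the pairs $(O_i^Tu,O_i^Tu')$ are independent and uniform among pairs with inner product $\rho=\langle u,u'\rangle$. The Funk–Hecke formula yields
$$\mathbb E_{\mathcal P}(1+\chi^2)=\sum_{\boldsymbol\ell\in\mathbb N_0^m}\omega(\boldsymbol\ell)\ \mathbb E\prod_iG_{\ell_i}(\rho),\qquad \omega(\boldsymbol\ell)=\Big\|\mathbb E\bigotimes_iS_{X,\ell_i}\Big\|_F^2.$$
Here $G_\ell$ is the normalized Gegenbauer polynomial. Laplace's formula says that
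$$G_\ell(\rho)=\mathbb E_\zeta(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta)^\ell,$$
where $\zeta$ is a coordinate of a uniform point of $S^{t-2}$. When $\rho$ is also random, the modulus of the expression in parentheses has the law of $r$. With $L=\sum_i\ell_i$, Hölder's inequality gives
$$\mathbb E_{\mathcal P}(1+\chi^2)\le\mathbb E\sum_{\boldsymbol\ell}r^L\omega(\boldsymbol\ell).\tag{7}$$

*Step 2: bounding the coefficients.* Identify homogeneous polynomials with symmetric tensors, equipped with the Euclidean tensor norm. Then
$$S_{X,\ell}=\mathsf H\,X^{\otimes\ell}\,\mathsf T.$$
The map $\mathsf T$ takes the leading homogeneous part. The map $\mathsf H$ restricts to the sphere and projects onto the harmonics of degree $\ell$. Neither depends on $X$. On harmonic polynomials, $\mathsf H$ is $\|\mathsf H\|$ times an isometry, and it vanishes on their orthogonal complement.

We claim that $\|\mathsf H\|\|\mathsf T\|\le2^{\ell/2}$. Choose a $t\times k$ frame $\tilde X$ orthogonal to $X$. For a symmetric tensor $q$, the complex polynomial $h=(X+\mathrm i\tilde X)^{\otimes\ell}q$ is harmonic, because $(X+\mathrm i\tilde X)^T(X+\mathrm i\tilde X)=0$. Moreover,
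$$\|h\|=2^{\ell/2}\|q\|,\qquad \langle h,X^{\otimes\ell}q\rangle=\|q\|^2.$$
Thus the harmonic part of $X^{\otimes\ell}q$ has norm at least $2^{-\ell/2}\|q\|$. Taking $q=\mathsf T\varphi$ and using that $S_{X,\ell}$ is an isometry proves the claim.

Pulling $\mathsf H$ and $\mathsf T$ out of the expectation now gives
$$\omega(\boldsymbol\ell)\le2^L\,\mathbb E\prod_i\operatorname{tr}\operatorname{Sym}^{\ell_i}(B).$$
We also have the trivial bound $\omega(\boldsymbol\ell)\le\prod_i\dim\mathcal V_{\ell_i}$.

*Step 3: summation.* Since $\|B\|\le1$, we have $|\operatorname{tr}B^j|\le\|B\|_F^2$ for $j\ge2$. For $r\le1/4$, the first bound on $\omega$ shows that the sum in (7) is at most
$$\mathbb E_B\det(I-2rB)^{-m}\le\mathbb E_B\exp\big(2mr\operatorname{tr}B+4mr^2\|B\|_F^2\big).$$
For $r>1/4$, the trivial bound shows that the sum is at most $(1-r)^{-p}\le2^pe^{p\xi/a}$. In this case $\xi>a/16$, so the contribution to (7) is at most $2^{p+1}e^{-a/32}\le C/t^2$. Hence
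$$\mathbb E_{\mathcal P}\chi^2\le\Phi+C/t^2.$$

*Step 4: return to the Gaussian law.* Apply [8] with $d=k$ to each of the $m$ factors, and once with $d=p$. This shows that $\nu^{\otimes m}$ is within $Cp/t$ of the law of the first $p$ coordinates of $u$. Multiplication by the independent radius $|g|$ turns the latter law into $\gamma$ and turns $W$ into $AX$. It cannot increase total variation, so the first term of $\eta$ is bounded as claimed.

For the second term, the matrices $P_iX$ are independent uniform frames. They can be realized as $\Gamma_i(\Gamma_i^T\Gamma_i)^{-1/2}$, where $\Gamma=[\Gamma_1,\dots,\Gamma_m]$ is a standard Gaussian $t\times p$ matrix. Then $s_{\min}(M)\ge s_{\min}(\Gamma)/\|\Gamma\|$. The singular values of $\Gamma$ lie within $\sqrt p+s$ of $\sqrt t$ except with probability $2e^{-s^2/2}$. So the ratio is at least $1/2$ except with probability $2e^{-ct}\le C/t$. ∎

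### Proof of Theorem 3

We may assume that $\theta=p/\sqrt{nt}$ is small, and hence that $p\le ct$. Let $z_1,\dots,z_n\in\mathbb R^k$ be the rows of $Z=HD_0V$, and put $\kappa=\sum_j|z_j|^4$. The Khintchine–Kahane inequality gives
$$\mathbb E|z_j|^2=k/n,\qquad \mathbb E|z_j|^{2q}\le C_q(k/n)^q.\tag{8}$$

Fix $D_0$ and apply Lemma 7 to $X=D_1Z$. Here $B=\sum_j\varepsilon_jz_jz_j^T$ with independent signs $\varepsilon_j$. Therefore
$$\mathbb Ee^{s\operatorname{tr}B}\le e^{s^2\kappa/2},\qquad \mathbb E\|B\|_F^4\le3\kappa^2,\qquad \|B\|_F^2\le k.$$
Put $x=2mr\operatorname{tr}B$ and $y=4mr^2\|B\|_F^2$, and use $e^{x+y}\le e^x+ye^{x+y}$. If $m^2\kappa\le ct$, then (6) gives
$$\mathbb Ee^x\le1+Cm^2\kappa/t,\qquad \|y\|_2\le Cm\kappa/t,\qquad \|e^{x+y}\|_2\le C.$$
Thus $\Phi\le Cm^2\kappa/t$, and
$$\mathbb E_{\mathcal P}\,\eta\le Cm\sqrt{\kappa/t}+Cp/t.$$
The last inequality is trivial if $m^2\kappa>ct$. Averaging over $D_0$ and using (8), we obtain $\mathbb E_{\mathcal P}\,\eta(\mathcal P,UV)\le C\theta$. This proves (a).

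For (b), note that $\mathbb E(UV_0)(UV_0)^T=(k/n)I$ for every frame $V_0$. By (5), the model $\mathcal P$ satisfies
$$\delta(V)\le\eta(\mathcal P_0,UV_0)+C\sqrt{k/n}\,\|\mathcal P-\mathcal P_0\|_F+C\sqrt m\,\|V-V_0\|_F.\tag{9}$$
Take a net of frames with mesh $(mt)^{-1/2}$ and at most $t^{Cnk}$ points. For each $V_0$ in the net, the models with $\eta(\mathcal P_0,UV_0)\le2C\theta$ have measure at least $1/2$. By concentration on $SO(t)^m$ and a union bound, some $\mathcal P$ lies within $C\sqrt{nk\log t/t}$ of all these sets. Substituting into (9) proves (b). ∎

### Proof of the upper bound in Theorem 2

Put $t=\lceil C_1(n+p+p^2/b)\rceil$, with $C_1$ large. If $t\ge mn$, use the unstructured model. Otherwise $2\le k<n$.

Draw a list $\mathcal L$ of $N=\lfloor e^{b/2}\rfloor$ independent uniform elements of $SO(n)$. Apply Lemma 7 to $X=UV$, with $U$ uniform in $\mathcal L$.

With probability $1/N$, the two copies use the same list entry. Then $B=I$, and the exponent in $\Phi$ is at most $6pr$. Otherwise, on averaging over $\mathcal L$, the trace of $B$ is a centered $\sqrt k$-Lipschitz function of a uniform rotation. Concentration, (6) and $m\le n$ give
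$$\mathbb E_{\mathcal L}\Phi\le\frac{\mathbb Ee^{6pr}}N+\mathbb Ee^{C(m^2k/n+p)r^2}-1\le\frac{2e^{18p^2/a}}N+\frac{Cp}t.$$
For large $C_0$ and $C_1$, it follows that $\mathbb E_{\mathcal P,\mathcal L}\,\eta\le1/40$. For a fixed model, $\mathbb E_{\mathcal L}\,\eta$ does not depend on $V$. Fix a model for which it is at most $1/40$.

We finish with Newman's sampling argument [15]. Take a net of frames with mesh $c/\sqrt m$ and at most $(Cn)^{nk}$ points. Draw $J=\lceil Cn^3\rceil$ independent lists. By Hoeffding's inequality, with positive probability their average value of $\eta$ is at most $1/20$ at every point of the net.

Fix such lists and let $U$ be uniform on their concatenation. It has at most $JN\le e^b$ values. Convexity of $\eta$ and (5) give $\Delta\le1/10$. ∎

## Appendix C: Proof of Theorem 4

We use the following known inequalities. In the second one, $\|F\|_4^4=\operatorname{tr}(F^TF)^2$.

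- **Hypercontractivity [16].** A polynomial $\zeta$ of degree at most two in independent signs satisfies $\|\zeta\|_q\le(q-1)\|\zeta\|_2$ for $q\ge2$.
- **Decoupling and noncommutative Khintchine [18, Section 6].** For independent signs $d_j$ and matrices $F_{jl}$ with $F_{jj}=0$ and $F_{lj}=F_{jl}^T$,
$$\mathbb E\Big\|\sum_{j,l}d_jd_lF_{jl}\Big\|_4^4\le C\Big(\Big\|\sum_{j,l}F_{jl}F_{jl}^T\Big\|_F^2+\big\|[F_{jl}]\big\|_4^4+\big\|[F_{jl}^T]\big\|_4^4\Big).\tag{10}$$
  Brackets denote block matrices indexed by $(j,l)$.
- **Carbery–Wright [2].** A nonzero polynomial $Q$ of degree four in standard Gaussians satisfies $\mathbb P[|Q|\le\epsilon\|Q\|_2]\le C\epsilon^{1/4}$.

**Lemma 8.** *Let $F\succeq-I$ be a symmetric matrix whose entries are homogeneous multilinear quadratic forms in independent signs. Let $F'$ be an independent copy, and put*
$$v=\mathbb E(\operatorname{tr}FF')^2+\mathbb E\operatorname{tr}F^4.$$
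*Then the mixture of the laws $\mathcal N(0,I+F)$ is within $C\sqrt v$ of $\gamma$ in total variation.*

*Proof.* Assume $v\le1$. Put $q(F)=\mathbb E_{F'}(\operatorname{tr}FF')^2$. The event
$$\mathcal G=\{\operatorname{tr}F^4\le1/4,\ q(F)\le1/8\}$$
has probability at least $1-Cv$. Let $h_F$ be the density of $\mathcal N(0,I+F)$ with respect to $\gamma$, and put $h=\mathbb E\,1_{\mathcal G}h_F$.

For $F,F'\in\mathcal G$ we have $\|FF'\|_F^2\le(\operatorname{tr}F^4+\operatorname{tr}F'^4)/2\le1/4$. Gaussian integration and the power series of the logarithm give
$$\int h_Fh_{F'}\,d\gamma=\det(I-FF')^{-1/2}\le e^{\operatorname{tr}FF'/2}\,(1+\operatorname{tr}F^4+\operatorname{tr}F'^4).$$
Given $F'\in\mathcal G$, the variable $\operatorname{tr}FF'$ is centered. Expanding the exponential and using hypercontractivity gives
$$\mathbb E_Fe^{\operatorname{tr}FF'/2}\le1+Cq(F')\le C.$$
By symmetry in $F,F'$, we get $\int h^2\,d\gamma\le1+Cv$. Since $\int h\,d\gamma\ge1-Cv$, it follows that $\int(h-1)^2\,d\gamma\le Cv$. The discarded part of the mixture has mass at most $Cv$. ∎

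### Proof of part (a)

We may assume $p\le n^{2/3}$. Keep the notation $z_j,\kappa$ of Appendix B. Put
$$C_j=[P_1e_j,\dots,P_me_j],\qquad B_j=C_j\otimes z_j^T.$$
Zero unicoherence means that each $C_j$ is a frame. Thus $\sum_jB_j^TB_j=I$. If $d_j$ are the signs of $D_1$, then $M=\sum_jd_jB_j$ and
$$F:=\Sigma-I=\sum_{j\ne l}d_jd_lF_{jl},\qquad F_{jl}=B_j^TB_l=(C_j^TC_l)\otimes z_jz_l^T.$$
Set $F_{jj}=0$. We apply Lemma 8 with $D_0$ fixed. It suffices to prove $\mathbb E_{D_0}v\le Cp^3/n^2$.

*The first term of $v$.* Let $T^{jj'}=\sum_iP_i^TC_jC_{j'}^TP_i$, so that $\|T^{jj'}\|_F\le m^{3/2}$. Orthogonality of sign monomials gives
$$\mathbb E_{d,d'}(\operatorname{tr}FF')^2\le4\sum_{j,j',l,l'}(T^{jj'}_{ll'})^2\langle z_j,z_{j'}\rangle^2\langle z_l,z_{l'}\rangle^2.$$
Cauchy–Schwarz, hypercontractivity in $D_0$ and (8) imply
$$\mathbb E\,\langle z_j,z_{j'}\rangle^2\langle z_l,z_{l'}\rangle^2\le C(k/n)^2\,\mathbb E\langle z_j,z_{j'}\rangle^2.$$
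Since $\sum_{j,j'}\langle z_j,z_{j'}\rangle^2=k$, the first term has expectation at most $Cm^3k^3/n^2$.

*The second term of $v$.* We use (10). Put
$$R=\sum_lB_lB_l^T=\sum_iP_i\operatorname{diag}(|z_l|^2)P_i^T.$$
The triangle inequality for Schatten norms gives $\operatorname{tr}R^q\le m^q\sum_l|z_l|^{2q}$. Since $\sum_jB_j^TB_j=I$,
$$\Big\|\sum_{j,l}F_{jl}F_{jl}^T\Big\|_F^2\le\Big\|\sum_jB_j^TRB_j\Big\|_F^2\le\sum_j\|RB_j\|_F^2=\operatorname{tr}R^3.$$
By (8), this has expectation at most $Cp^3/n^2$.

Both block matrices in (10) have squared Frobenius norm at most $\operatorname{tr}R^2\le m^2\kappa$. To bound their operator norms, regroup them into blocks indexed by $i,i'\le m$. The diagonal blocks vanish. Every other block has entries $S_{jl}z_jz_l^T$ or $S_{jl}z_lz_j^T$, where $S$ is a contraction. Its bilinear form is
$$\sum_{j,l}S_{jl}\langle x_j,z_j\rangle\langle z_l,y_l\rangle\qquad\text{or}\qquad\sum_{j,l}S_{jl}\langle x_j\otimes z_j,\,z_l\otimes y_l\rangle.$$
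Each block therefore has norm at most $z_*^2$, where $z_*=\max_j|z_j|$. The two full matrices have norm at most $mz_*^2$.

So each of the last two terms in (10) is at most $m^4z_*^4\kappa$. Hölder's inequality and (8) bound its expectation by
$$m^4\Big(\sum_j\mathbb E|z_j|^{12}\Big)^{1/3}\|\kappa\|_{3/2}\le Cp^4n^{-8/3}\le Cp^3/n^2.\qquad∎$$

### Proof of part (b)

Discarding output coordinates cannot increase total variation. We may therefore take $k=1$ and, after halving $m$ if necessary, assume $3\le m\le n/2$. We may also assume that $\vartheta=m^{3/2}/n$ is large.

Choose the input uniformly from the sphere. Its preprocessed image $x$ is again uniform, so it suffices to distinguish $Y=Ax$ from $\gamma$. Reversing the coordinates of $x$ reduces the Hankel case to the Toeplitz case.

Given $x$, the covariance of $Y$ is $\Sigma_{ii'}=c_{|i-i'|}$, where $c_h=\sum_jx_jx_{j+h}$. The sum is cyclic for circulant matrices and truncated for Toeplitz matrices.

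Let $W_1,\dots,W_m$ be the coordinates of $Y$ in the real orthonormal Fourier basis. Denote their conditional covariance by $\tilde\Sigma$, and put $e_i=\tilde\Sigma_{ii}-1$. Our statistic is
$$S=\sum_i(W_i^4-6W_i^2+3).$$
Under $\gamma$, it has mean $0$ and variance $24m$. Under the structured law, Wick's formula gives
$$\mathbb E[S\mid x]=3\sum_ie_i^2,\qquad \operatorname{Var}(S\mid x)=24\sum_{i,j}\tilde\Sigma_{ij}^4+72\sum_{i,j}e_ie_j\tilde\Sigma_{ij}^2.$$

*The variance.* Put $s_i=(\tilde\Sigma^2)_{ii}$. Then $e_i^2\le1+s_i$ and $\sum_is_i^2\le\operatorname{tr}\Sigma^4$. Hence
$$\operatorname{Var}(S\mid x)\le24\sum_is_i^2+72\sum_i(1+s_i)s_i\le C(m+\operatorname{tr}\Sigma^4).$$
Write $\hat x(\omega)=\sum_jx_j\omega^j$. Then
$$\Sigma_{ii'}=\int|\hat x(\omega)|^2\omega^{i-i'}\,d\lambda(\omega),$$
where $\lambda$ is uniform on the $n$th roots of unity or on the unit circle, respectively. Jensen's inequality, applied to each eigenvector, gives $\operatorname{tr}\Sigma^4\le m\int|\hat x|^8d\lambda$. Since $\mathbb E|\hat x(\omega)|^8\le C$, we obtain $\mathbb E\operatorname{Var}(S\mid x)\le Cm$.

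*The mean.* Let $J$ be the cyclic shift of $\mathbb R^m$. The matrices $J^h+J^{-h}$, for $1\le h<m/2$, are diagonal in the Fourier basis. They are pairwise orthogonal and have squared Frobenius norm $2m$. Bessel's inequality, applied to $\Sigma-I$, gives
$$\sum_ie_i^2\ge Q(x):=\frac2m\sum_{1\le h<m/2}\big((m-h)c_h+hc_{m-h}\big)^2.$$
Write $x=G/|G|$ with $G$ standard Gaussian. The forms $c_1,\dots,c_{m-1}$ involve disjoint sets of monomials, and each has at least $n/2$ of them. Therefore $\mathbb EQ(G)\ge cm^2n$.

Put $s=\vartheta^{1/9}$. By Carbery–Wright,
$$\mathbb P[Q(x)<s\sqrt m]\le C(s/\vartheta)^{1/4}+\mathbb P[|G|^2>4n]\le C\vartheta^{-2/9}.$$
Outside this event, $\mathbb E[S\mid x]\ge3s\sqrt m$. By Chebyshev's inequality, the test $S>2s\sqrt m$ errs under either law with probability at most
$$C\vartheta^{-2/9}=C(n^2/m^3)^{1/9}.\qquad∎$$
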